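# LINEAR RECONSTRUCTION AND THE ISING MODEL ON AN ARBITRARY GRAPH

Claude

*Autonomous unpublished manuscript*

Sample the zero-field Ising ferromagnet on a graph with free boundary conditions, and try to recover the spin at a root from distant spins. Evans, Kenyon, Peres and Schulman showed that on a tree, linear estimators have the same threshold as maximum likelihood. We prove this for every infinite, connected, locally finite graph with arbitrary positive couplings. There is a critical inverse temperature $\beta_r\in[0,\infty]$ such that a weighted vote reconstructs the root when $\beta>\beta_r$, and the free Gibbs state is extremal when $\beta<\beta_r$. We identify $\beta_r$ with the percolation threshold of the free double random current, and also characterize it by a cutset sum. The case $\beta=\beta_r$ is not decided. The main estimate holds on every finite ferromagnet: the variance of a spin explained by the optimal estimator at inverse temperature $(1-\delta)\beta$ is at most $C\delta^{-8}$ times the variance explained by the best linear estimator at $\beta$, where $C$ is an absolute constant.

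## 1. Introduction

Let $G=(V,E)$ be a finite graph with couplings $J_e\in(0,\infty)$. At inverse temperature $\beta>0$, the Ising model gives $\sigma\in\{\pm1\}^V$ probability

$$Z_G^{-1}\exp\Big(\beta\sum_{e\in E}J_e\sigma_e\Big),\qquad \sigma_{xy}:=\sigma_x\sigma_y .$$

Expectations are written $\langle\cdot\rangle$. An observer sees the spins $\sigma_W$ on a nonempty set $W$ and must guess the spin at a root $\rho$. We measure the performance of the optimal rule by

$$F_\beta(\rho,W):=\operatorname{Var}\big(\langle\sigma_\rho\mid\sigma_W\rangle\big).$$

If maximum likelihood is correct with probability $(1+\Delta)/2$, then $F\le\Delta\le\sqrt F$.

A much simpler rule is to form a weighted vote $S_a=\sum_{w\in W}a_w\sigma_w$ with $a_w\ge0$. Its best performance is the *capacity*

$$\operatorname{Cap}_\beta(\rho,W):=\max_{a\ge0,\ a\ne0}\frac{\langle\sigma_\rho S_a\rangle^2}{\langle S_a^2\rangle}.\tag{1}$$

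This involves only pair correlations, and $\operatorname{Cap}\le F$ by Cauchy–Schwarz. When $W$ is the set of leaves of a tree, (1) equals $1/(1+\mathscr R_{\rm eff})$ for the electrical network of Evans, Kenyon, Peres and Schulman [9]. They proved that on every infinite tree, $F$ and $\operatorname{Cap}$ have the same critical temperature. Our main result is that this remains true on graphs with cycles, with no assumption of symmetry, growth or bounded degree.

Two more quantities enter the statement. A *current* is a function $\mathbf n:E\to\{0,1,2,\dots\}$ whose sum over the edges at each vertex is even. Give it probability proportional to $\prod_e(\beta J_e)^{\mathbf n_e}/\mathbf n_e!$. The (free) *double current* is the set $\omega$ of edges on which the sum of two independent currents is positive. Put

$$U_\beta(\rho,W):=\mathbf P(\rho\text{ is connected to }W\text{ in }\omega).$$

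For a subgraph $\Gamma$ and a vertex set $X$, let

$$m^\Gamma_\beta(x,X):=\langle\sigma_x\mid\sigma_y=1\text{ for all }y\in X\cap\Gamma\rangle^\Gamma_\beta ,$$

computed in the Ising model on $\Gamma$. By convention, this is $0$ if $x\notin\Gamma$, and so is every correlation involving a vertex outside $\Gamma$. A *peeling* for $(\rho,W)$ is a sequence of disjoint vertex sets $X_1,\dots,X_k$ whose union meets every path from $\rho$ to $W$, endpoints included. With $R_i=X_1\cup\dots\cup X_i$, define

$$H_\beta(\rho,W):=\min_{\text{peelings}}\ \sum_{i=1}^k m_\beta^{G\setminus R_{i-1}}(\rho,X_i)^2 .\tag{2}$$

On a tree with $\tanh(\beta J_e)\equiv\theta$, the double current is Bernoulli percolation with parameter $\theta^2$. Peeling a minimal cutset $\Pi$ one vertex at a time gives the sum $\sum_{v\in\Pi}\theta^{2|v|}$ used in [9].

On an infinite graph, let $W_n$ be the set of vertices at distance $n$ from $\rho$. The free Gibbs state, the double current and the four quantities above are defined as limits over finite subgraphs; see Section 3.

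**THEOREM 1.1.** *Let $G$ be an infinite, connected, locally finite graph with couplings $J_e\in(0,\infty)$. There is $\beta_r\in[0,\infty]$, independent of $\rho$, with the following properties.*

(i) *If $\beta>\beta_r$, then $\operatorname{Cap}_\beta$, $F_\beta$, $U_\beta$ and $H_\beta$, evaluated at $(\rho,W_n)$, are bounded away from $0$. The free Gibbs state is not extremal, and the double current has an infinite cluster with positive probability.*

(ii) *If $\beta<\beta_r$, then all four quantities tend to $0$. The free Gibbs state is extremal, and all clusters of the double current are almost surely finite. Moreover, for every external field $h:V\to\mathbb R$, every limit of free-boundary Gibbs distributions in the field $h$ is extremal.*

Thus, except possibly at one temperature, the pair correlations alone decide whether the free state has a trivial tail field. We deduce Theorem 1.1 from two estimates for finite graphs.

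**THEOREM 1.2.** *On every finite ferromagnet,*

$$F_\beta(\rho,W)\le H_\beta(\rho,W)\qquad\text{and}\qquad U_\beta(\rho,W)\le H_\beta(\rho,W).\tag{3}$$

*The first inequality remains true, with the same right-hand side, when $F$ is computed in an arbitrary external field.*

**THEOREM 1.3.** *On every finite zero-field ferromagnet, for $0<t<1$,*

$$H_{t^2\beta}(\rho,W)\le(1-t)^{-4}\,U_\beta(\rho,W),\tag{4}$$

$$U_{t^4\beta}(\rho,W)\le4(1-t)^{-4}\operatorname{Cap}_\beta(\rho,W).\tag{5}$$

*Consequently, for $0<\delta<1$,*

$$F_{(1-\delta)\beta}(\rho,W)\le H_{(1-\delta)\beta}(\rho,W)\le4\,(6/\delta)^8\operatorname{Cap}_\beta(\rho,W).\tag{6}$$

The constants do not depend on the graph, the couplings or $W$. This uniformity is what yields the exact threshold.

The main step is (5). We compare the correlation of each spin with the root to its correlation with the optimal vote. Wherever the two are in a prescribed ratio, we delete a double-current cluster, and then we recompute. This keeps a weighted difference of the two correlations a martingale. It follows that each point of $W$ is cut off from the root with probability at least $1/2$, at an expected cost of order $\operatorname{Cap}$. The next inequality converts that cost into a peeling.

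**THEOREM 1.4.** *Let $C_p$ be the cluster of a vertex $p$ in the double current of a finite zero-field ferromagnet at inverse temperature $\beta$. Then for $0<t<1$,*

$$\mathbf E\big[m_{t^2\beta}(\rho,C_p)^2\big]\le(1-t)^{-4}\,\langle\sigma_\rho\sigma_p\rangle_\beta^2 .\tag{7}$$

*Constant couplings.* On a tree, the threshold of [9] is $\theta^2=p_c$, where $p_c$ is the critical probability for bond percolation. One direction of this statement holds on all graphs.

**COROLLARY 1.5.** *Let $G$ be as in Theorem 1.1, with $J\equiv1$. Then*

$$\tanh^2\beta_r\le p_c(G)\le1-e^{-2\beta_r}.$$

*In particular, a weighted vote reconstructs the root whenever $\tanh^2\beta>p_c(G)$, and $\beta_r<\infty$ if and only if $p_c(G)<1$.*

*Organization.* Section 2 describes earlier work. In Section 3 we derive Theorem 1.1 and Corollary 1.5 from the finite estimates. Section 4 collects correlation inequalities and facts about the two percolation representations that we use. Theorems 1.2, 1.3 and 1.4 are proved in Sections 5, 6 and 7. Section 8 compares several reconstruction rules and criteria, and Section 9 lists open problems.

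## 2. Background

**2.1. Trees.** The extremality threshold on regular trees was found by Bleher, Ruiz and Zagrebnov [5], and on general trees in [9]; see also Ioffe [16]. Pemantle and Peres [21] settled the critical case by a capacity criterion. Lyons [20] showed that percolation probabilities on trees are comparable to capacity, and (5) is a counterpart of his theorem for graphs with cycles. The agreement between linear and optimal reconstruction is not a general feature of ferromagnets: it already fails on regular trees for Potts models with five or more states [24].

**2.2. Graphs with cycles.** Here the tree recursions are unavailable, and the threshold is not determined by local structure. For example, on random $(k+1)$-regular graphs it is $k\theta=1$, whereas on the corresponding tree it is $k\theta^2=1$ [12]. On amenable transitive graphs the free state is the average of the plus and minus states [23], so $\beta_r$ is the uniqueness threshold. On graphs of bounded degree, a uniform spectral gap for Glauber dynamics rules out reconstruction [4].

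Polyanskiy and Wu [22] and Abbe and Boix-Adserà [1] extended the upper bound of [9] to all graphs in a different model, where independent spins are observed through noisy edge measurements. Their bounds compare information with Bernoulli percolation.

For the ferromagnet, we use the inequality of Ding, Song and Sun [6], which says that boundary influence is largest in zero field. The first bound in (3) is a short consequence of their result.

**2.3. Random currents.** The current representation and the switching lemma are due to Griffiths, Hurst and Sherman [13] and Aizenman [2]. Aizenman, Duminil-Copin and Sidoravicius [3] related percolation of infinite-volume double currents to magnetization. Currents lack several monotonicity properties of the random-cluster model [7, 18], and a single current can have more than one percolation transition [15]. Theorem 1.1 shows that the free double current has a single threshold on every graph considered there. We do not use stochastic monotonicity of currents.

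The lemmas of Section 4.3 are known or are simple variants of known facts, and we include their short proofs. Lemma 7.1 adapts the differential inequality of Duminil-Copin and Tassion [8]. To our knowledge, Theorem 1.4 and the exploration in Section 6 are new.

## 3. Infinite graphs and proof of Theorem 1.1

Exhaust $G$ by finite induced subgraphs. By the Griffiths inequalities, their Ising measures converge to the *free Gibbs state*. Hence $F$ and $\operatorname{Cap}$ converge, for finite $W$, to their values in that state.

By formula (11) below, the probability that the double current contains no edge of a finite set $E_0$ is $\langle\exp(-\beta\sum_{e\in E_0}J_e\sigma_e)\rangle^2$. Inclusion–exclusion shows that the double currents converge weakly. If $x$ is within distance $n$ of $\rho$, the event $\{x\leftrightarrow W_n\}$ depends on finitely many edges, so $U(x,W_n)$ converges as well.

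Finally, $H$ is nondecreasing in $\beta$ and in the graph, because $m$ is, and a peeling restricts to a peeling of any subgraph. So $H$ also has a limit. Inequalities (3)–(6) therefore hold on $G$ for the pairs $(x,W_n)$.

PROOF OF THEOREM 1.1. Define

$$\beta_r:=\sup\{\beta>0:\ \inf_nH_\beta(\rho,W_n)=0\},\qquad\sup\emptyset:=0 .$$

(i) Choose $\beta_0\in(\beta_r,\beta)$. Then $\inf_nH_{\beta_0}(\rho,W_n)>0$. By (4) and (6), $U_\beta(\rho,W_n)$ and $\operatorname{Cap}_\beta(\rho,W_n)$ are bounded away from $0$. Since $\operatorname{Cap}\le F\le H$, so are the other two quantities.

Let $\mathscr F_n$ be generated by the spins at distance at least $n$ from $\rho$, and let $\mathscr T=\bigcap_n\mathscr F_n$. By the Markov property, $F_\beta(\rho,W_n)=\operatorname{Var}\langle\sigma_\rho\mid\mathscr F_n\rangle$, which decreases to $\operatorname{Var}\langle\sigma_\rho\mid\mathscr T\rangle$. Thus $\mathscr T$ is nontrivial, which is equivalent to nonextremality ([11], Theorem 7.7). Also, $U_\beta(\rho,W_n)$ decreases to the probability that $\rho$ lies in an infinite cluster.

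(ii) Choose $\beta_1\in(\beta,\beta_r)$. By (3) and monotonicity in $n$, we have $F_{\beta_1}(\rho,W_n)\to0$, and hence $\operatorname{Cap}_{\beta_1}(\rho,W_n)\to0$. The Griffiths inequality $\langle\sigma_\rho\sigma_w\rangle\ge\langle\sigma_\rho\sigma_x\rangle\langle\sigma_x\sigma_w\rangle$ gives

$$\operatorname{Cap}(\rho,W_n)\ge\langle\sigma_\rho\sigma_x\rangle^2\operatorname{Cap}(x,W_n).$$

Since $G$ is connected, $\langle\sigma_\rho\sigma_x\rangle>0$. Applying (6) with root $x$, we obtain

$$H_\beta(x,W_n)\to0\qquad\text{for every }x\in V.\tag{8}$$

By (3), all four quantities tend to $0$ and all clusters are finite.

Now consider a free-boundary limit state in a field $h$, possibly $h=0$. Fix distinct vertices $x_1,\dots,x_k$, and let $\mathscr A_i$ be generated by $\sigma_{x_1},\dots,\sigma_{x_{i-1}}$. Conditioning on $\mathscr A_i$ deletes these vertices and changes the field, and deleting vertices cannot increase $H$. Apply Theorem 1.2 in finite volume and pass to the limit. For large $n$, this and the Markov property give

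$$\big\|\langle\sigma_{x_i}\mid\mathscr A_i\vee\mathscr F_n\rangle-\langle\sigma_{x_i}\mid\mathscr A_i\rangle\big\|_2^2\le H_\beta(x_i,W_n).$$

By Jensen's inequality, the same bound holds with $\mathscr T$ in place of $\mathscr F_n$. So (8) implies that $\sigma_{x_i}$ is conditionally independent of $\mathscr T$ given $\mathscr A_i$. By induction, $(\sigma_{x_1},\dots,\sigma_{x_k})$ is independent of $\mathscr T$. Hence $\mathscr T$ is trivial.

Since extremality makes no reference to the root, $\beta_r$ does not depend on $\rho$. $\square$

PROOF OF COROLLARY 1.5. By Lemma 4.1(iv), the double current percolates when $\tanh^2\beta>p_c$. Theorem 1.1(ii) then forces $\beta\ge\beta_r$.

For the other bound, the peeling with one block gives $H(\rho,W_n)\le m(\rho,W_n)^2$. Apply (R1) and (R3) of Section 4.2 to the graph in which $W_n$ is identified to one vertex. They show that $m(\rho,W_n)$ is at most the probability of $\{\rho\leftrightarrow W_n\}$ in Bernoulli percolation with parameter $1-e^{-2\beta}$. Hence $1-e^{-2\beta}<p_c$ implies $\beta\le\beta_r$. $\square$

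## 4. Tools from statistical mechanics

In Sections 4–7, all graphs are finite and may have parallel edges. We absorb $\beta$ into $J$. Thus an omitted temperature subscript means $\beta=1$, and a subscript $t$ means couplings $tJ$. An omitted graph superscript means $G$.

**4.1. Correlation inequalities.** An external field $h$ multiplies the weight of $\sigma$ by $\exp(\sum_xh_x\sigma_x)$. We need the following facts.

1. *Griffiths inequalities* [10]. In zero field, expectations of products of spins are nonnegative and nondecreasing in the couplings, and $\langle\sigma_x\sigma_z\rangle\ge\langle\sigma_x\sigma_y\rangle\langle\sigma_y\sigma_z\rangle$. Identifying vertices is a limit of increasing the couplings between them. For nonempty $X$, $m(x,X)$ is the correlation of $x$ with the vertex obtained by identifying $X$. Hence $m^\Gamma(x,X)$ is nondecreasing in $X$, in $\Gamma$ and in the couplings.

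2. *GHS inequality* [13]. Let $M_x(h)$ be the mean of $\sigma_x$ in a field $h\ge0$. Then $r\mapsto M_x(rh)$ is concave on $[0,\infty)$. Since it vanishes at $0$,

$$M_x(rh)\ge rM_x(h)\quad(0\le r\le1),\qquad M_x(h)\le\sum_yh_y\langle\sigma_x\sigma_y\rangle .\tag{9}$$

3. *Ding–Song–Sun inequality* ([6], Theorem 1.1). For every field $h:V\to\mathbb R$,

$$\langle\sigma_x\mid\sigma_X\equiv1\rangle_h-\langle\sigma_x\mid\sigma_X\equiv-1\rangle_h\le2m(x,X),\tag{10}$$

where the right-hand side is computed in zero field. By the FKG inequality, every value of $\langle\sigma_x\mid\sigma_X\rangle_h$ lies between the two terms on the left.

**4.2. The random-cluster model.** The measure $\phi_J$ gives a set $\eta\subset E$ of open edges probability proportional to $2^{k(\eta)}\prod_{e\in\eta}(e^{2J_e}-1)$, where $k(\eta)$ is the number of clusters. The following properties are standard [14].

(R1) $\phi_J(x\leftrightarrow y)=\langle\sigma_x\sigma_y\rangle$.

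(R2) Given the states of some edges, the others have the random-cluster law of the graph in which the open ones are contracted and the closed ones are deleted. Identifying vertices increases the measure stochastically.

(R3) Given all other edges, $e$ is open with probability between $\tanh J_e$ and $1-e^{-2J_e}$.

(R4) Replace each edge by parallel *blue* and *red* edges with couplings $J'_e+J''_e=J_e$. The set of original edges with at least one open copy has law $\phi_J$.

In the setting of (R4), the blue configuration dominates $\phi_{J'}$, by (R2). Given the blue configuration, the red one dominates independent percolation with parameters $\tanh J''_e$, by (R3).

**4.3. The double current.** Expanding the exponentials and summing over spins shows that the law of the double current is

$$\mathbf P(\omega)=Z_G^{-2}\sum_{\sigma,\sigma'}\ \prod_{e\in\omega}\big(e^{J_e(\sigma_e+\sigma'_e)}-1\big).\tag{11}$$

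Let $C_X$ be the set of vertices connected to $X$ in $\omega$, including $X$ itself. To *subdivide* an edge $e=xy$ means to replace it by edges $xp$ and $py$, where $p$ is a new vertex, with couplings satisfying $\tanh J_1\tanh J_2=\tanh J_e$.

**LEMMA 4.1.** (i) *Given $C_X=C$, the configuration on $G\setminus C$ is the double current of $G\setminus C$. Moreover, $\mathbf P(C_X=C)=\Lambda\,(Z_{G\setminus C}/Z_G)^2$, where $\Lambda\ge0$ depends only on $X$ and the weighted subgraph induced by $C$.*

(ii) *For all vertices $p,x,y$,*

$$\mathbf E\,\langle\sigma_x\sigma_y\rangle^{G\setminus C_p}=\langle\sigma_x\sigma_y\rangle-\langle\sigma_x\sigma_p\rangle\langle\sigma_p\sigma_y\rangle .\tag{12}$$

*In particular, $\mathbf P(x\in C_p)=\langle\sigma_x\sigma_p\rangle^2$.*

(iii) *Subdivision preserves the law of the original spins. It also preserves the law of the double current, if the subdivided edge is declared open when both of its halves are open.*

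(iv) *The double current dominates independent percolation with parameters $\tanh^2J_e$.*

PROOF. (i) When $C_X=C$, no open edge joins $C$ to its complement, so the sum in (11) factorizes.

(ii) This is a form of the switching lemma. Insert the factor $\sigma_x\sigma_y$ into (11) and sum over all $\omega$. The result is $\langle\sigma_x\sigma_y\rangle$. By the factorization in (i), the configurations with $x\notin C_p$ contribute the left-hand side of (12). Those among them with $y\in C_p$ contribute $0$, by spin reversal on $G\setminus C_p$.

Now suppose that $x\in C_p$. The factor of an open edge vanishes unless $\sigma_e=\sigma'_e$. So in every nonzero term, $\sigma_v\sigma'_v$ is constant on clusters, and we may replace $\sigma_x\sigma_y$ by $\sigma'_x\sigma'_p\sigma_p\sigma_y$. With this new factor, every $\omega$ with $x\notin C_p$ contributes $0$, as one sees by reversing $\sigma'$ on $C_p$. We may therefore sum over all $\omega$ again, obtaining $\langle\sigma_x\sigma_p\rangle\langle\sigma_p\sigma_y\rangle$. This proves (12). The last assertion is the case $y=x$.

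(iii) Put $\theta=\tanh J_e$, and divide the weights of $e$ by $\cosh^2J_e$. In the basis $1,\sigma_e,\sigma'_e,\sigma_e\sigma'_e$, the total weight $e^{J_e(\sigma_e+\sigma'_e)}$ then has coefficients $(1,\theta,\theta,\theta^2)$. The weight of being open has coefficients $(\theta^2,\theta,\theta,\theta^2)$. Placing two edges in series and averaging over the spins at their common vertex multiplies corresponding coefficients. Both vectors are multiplicative in $\theta$, which proves the claim.

(iv) Given the parities of both currents, their values on all edges are independent. Both currents vanish on $e$ with conditional probability at most $\cosh^{-2}J_e=1-\tanh^2J_e$. (See also [19].) $\square$

The next lemma is an instance of the monotonicity in couplings discussed in [7], Section 3.2.

**LEMMA 4.2.** *For every vertex $p$ and vertex set $X$, we have $\mathbf P(p\leftrightarrow X)\le m(p,X)^2$.*

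PROOF. We may assume that $X\ne\emptyset$ and $p\notin X$. Let $G/X$ be obtained by identifying $X$ to one vertex. Fix $C\ni p$ disjoint from $X$. Then

$$\frac{Z_G}{Z_{G[C]}\,Z_{G\setminus C}}=\Big\langle\exp\Big(\sum_{x\in C,\ y\notin C}J_{xy}\sigma_x\sigma_y\Big)\Big\rangle,$$

where the expectation is taken in the disjoint union of the induced graph $G[C]$ and $G\setminus C$. The exponential is a nonnegative combination of products of spins, so this ratio can only increase when $X$ is identified. By Lemma 4.1(i),

$$\mathbf P_G(C_p=C)\ge\mathbf P_{G/X}(C_p=C).$$

Summing over $C$ and applying Lemma 4.1(ii) in $G/X$ gives $\mathbf P_G(p\not\leftrightarrow X)\ge1-m(p,X)^2$. $\square$

## 5. Cutset upper bounds: Proof of Theorem 1.2

Fix a peeling $X_1,\dots,X_k$, and write $m_i=m^{G\setminus R_{i-1}}(\rho,X_i)$.

First consider the spins, in any external field. Since $R_k$ separates $\rho$ from $W$, the Markov property gives

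$$\operatorname{Var}\langle\sigma_\rho\mid\sigma_W\rangle\le\operatorname{Var}\langle\sigma_\rho\mid\sigma_{W\cup R_k}\rangle=\operatorname{Var}\langle\sigma_\rho\mid\sigma_{R_k}\rangle .$$

Given $\sigma_{R_{i-1}}$, the remaining spins form an Ising model on $G\setminus R_{i-1}$ in some field. By (10), the variable $\langle\sigma_\rho\mid\sigma_{R_i}\rangle$ is then confined to an interval of length $2m_i$, so its conditional variance is at most $m_i^2$. Adding the variances of these martingale increments yields $F\le\sum_im_i^2$.

For the double current,

$$U(\rho,W)\le\sum_{i=1}^k\mathbf P(\rho\leftrightarrow X_i,\ \rho\not\leftrightarrow R_{i-1}).$$

In the $i$th term, condition on $C_{R_{i-1}}=C$. By Lemmas 4.1(i) and 4.2, the conditional probability is at most $m^{G\setminus C}(\rho,X_i)^2$. This is at most $m_i^2$, because $C\supset R_{i-1}$. Minimizing over peelings completes the proof. $\square$

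## 6. Capacity lower bounds: Proof of Theorem 1.3

This section uses Theorem 1.4, whose proof in Section 7 depends only on Section 4.

PROOF OF (4). Enumerate $W$ as $w_1,\dots,w_k$ and sample the double current. Let $X_i$ be the cluster of $w_i$ if $w_i\notin R_{i-1}$, and let $X_i=\emptyset$ otherwise. These sets cover $W$, so they form a peeling. Given the earlier sets, the configuration on $G\setminus R_{i-1}$ is the double current of that graph. By (7) and Lemma 4.1(ii),

$$\mathbf E\big[m_{t^2}^{G\setminus R_{i-1}}(\rho,X_i)^2\big]\le(1-t)^{-4}\,\mathbf P(\rho\in X_i).$$

The probabilities on the right sum to $U(\rho,W)$. $\square$

We turn to (5). Optimizing the scale of $a$ in (1) shows that

$$\operatorname{Cap}(\rho,W)=\max_{a\ge0}\big(2\langle\sigma_\rho S_a\rangle-\langle S_a^2\rangle\big).$$

The maximum is attained, since $\langle S_a^2\rangle\ge\sum_wa_w^2$. Fix a maximizer $b$ for the rest of the section. For a subgraph $\Gamma$ of $G$, possibly with a subdivided edge, put

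$$u_\Gamma(x)=\sum_{w\in W}b_w\langle\sigma_w\sigma_x\rangle^\Gamma,\qquad c_\Gamma(x)=\langle\sigma_\rho\sigma_x\rangle^\Gamma,\qquad D_\Gamma=2u_\Gamma-c_\Gamma .$$

The first-order conditions for $b$ say that $u_G\ge c_G$ on $W$, with equality wherever $b_w>0$. In particular $\langle S_b^2\rangle=\langle\sigma_\rho S_b\rangle$, and so

$$u_G(w)\ge c_G(w)\quad(w\in W),\qquad u_G(\rho)=\operatorname{Cap}(\rho,W).\tag{13}$$

**LEMMA 6.1.** *If $xy$ is an edge of $\Gamma$ with $D_\Gamma(x)<0<D_\Gamma(y)$, then it can be subdivided so that $D$ vanishes at the new vertex.*

PROOF. Let $\theta=\tanh J_{xy}$, and let $\theta_1,\theta_2$ be the hyperbolic tangents of the couplings on $xp$ and $py$, so that $\theta_1\theta_2=\theta$. Computing the conditional mean of $\sigma_p$ given the other spins, we find

$$D(p)=\frac{\theta_1(1-\theta_2^2)D_\Gamma(x)+\theta_2(1-\theta_1^2)D_\Gamma(y)}{1-\theta^2}.$$

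As $\theta_1$ decreases from $1$ to $\theta$, this moves continuously from $D_\Gamma(x)$ to $D_\Gamma(y)$. $\square$

*The exploration.* We construct random subgraphs $G=\Gamma_0\supset\Gamma_1\supset\cdots$, writing $u_i,c_i,D_i$ for the functions associated with $\Gamma_i$. As long as the component of $\rho$ in $\Gamma_i$ contains an edge $xy$ with $D_i(x)<0\le D_i(y)$, take the first such edge in a fixed order and do the following.

1. If $D_i(y)=0$, set $p_i=y$ and $\Gamma_i^*=\Gamma_i$. Otherwise subdivide $xy$ as in Lemma 6.1, and call the new vertex $p_i$ and the new graph $\Gamma_i^*$.
2. Sample a fresh double current on $\Gamma_i^*$, and let $X_{i+1}$ be the cluster of $p_i$.
3. Set $\Gamma_{i+1}=\Gamma_i^*\setminus X_{i+1}$.

Subdivision does not change $u_i,c_i,D_i$ at the old vertices, so we use the same symbols on $\Gamma_i^*$. In both cases $D_i(p_i)=0$. Since $p_i$ is deleted, $\Gamma_{i+1}$ is a subgraph of $\Gamma_i$ without the edge $xy$. The process therefore stops at a time $N\le|E|$, in one of three ways:

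(a) $\rho$ has been deleted;

(b) $\rho$ remains, and $D_N<0$ throughout its component;

(c) $\rho$ remains, and $D_N\ge0$ throughout its component.

In case (b), let $A$ be the vertex set of that component. In the other cases let $A=\emptyset$.

**LEMMA 6.2.** *For every $w\in W$, we have $\mathbf P(w\notin A)\ge1/2$. Moreover,*

$$\mathbf P(\text{case (c)})+\mathbf E\sum_{i<N}c_i(p_i)^2\le2\operatorname{Cap}(\rho,W).\tag{14}$$

PROOF. Let $\mathbf E_i$ denote expectation given the first $i$ steps. On the event $\{i<N\}$, formula (12) in $\Gamma_i^*$ gives, for every $x\in V$,

$$\mathbf E_i\,u_{i+1}(x)=u_i(x)-u_i(p_i)\langle\sigma_{p_i}\sigma_x\rangle^{\Gamma_i^*},\tag{15}$$

and the same identity with $c$ in place of $u$. Since $2u_i(p_i)=c_i(p_i)$, the process $D_{i\wedge N}(x)$ is a martingale.

Let $w\in W$. If $w$ is not in the component of $\rho$ in $G$, it never belongs to $A$. Otherwise $u_G(w)\ge c_G(w)>0$. By the Griffiths inequalities, we always have $D_N(w)\le2u_N(w)\le2u_G(w)$. If $w\in A$, then $D_N(w)<0$. Using (13),

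$$u_G(w)\le D_0(w)=\mathbf E\,D_N(w)\le2u_G(w)\,\mathbf P(w\notin A).$$

This proves the first claim.

Next take $x=\rho$ in (15), multiply by $2$ and sum over the steps. We obtain

$$2\operatorname{Cap}(\rho,W)=2u_0(\rho)=\mathbf E[2u_N(\rho)]+\mathbf E\sum_{i<N}c_i(p_i)^2 .$$

Here $u_N(\rho)\ge0$ always, and in case (c) we have $2u_N(\rho)\ge c_N(\rho)=1$. This proves (14). $\square$

**LEMMA 6.3.** *For every outcome of the exploration,*

$$U_{t^4}(\rho,W\setminus A)\le\mathbf 1_{\{\text{case (c)}\}}+\sum_{i<N}m^{\Gamma_i^*}_{t^2}(\rho,X_{i+1})^2,\tag{16}$$

*where the left-hand side is computed in the original graph $G$, with $A$ held fixed.*

PROOF. Let $G^*$ be $G$ with all the subdivisions made during the exploration. Each edge was subdivided at most once. The sets $X_1,\dots,X_N$, followed by $\{\rho\}$ in case (c), form a peeling of $G^*$ for $(\rho,W\setminus A)$. We must choose couplings on $G^*$ that represent $t^4J$.

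Two edges in series with couplings $a$ and $a'$ have effective coupling

$$g(a,a')=\tfrac12\log\frac{\cosh(a+a')}{\cosh(a-a')}.$$

This function is symmetric and vanishes when $a=0$. For $a,a'\ge0$,

$$2\,\partial_a^2g=\cosh^{-2}(a+a')-\cosh^{-2}(a-a')\le0 .$$

Concavity in each variable gives $g(t^2a,t^2a')\ge t^4g(a,a')$. So if $e$ was subdivided with couplings $J_1,J_2$, there are $L_1\le t^2J_1$ and $L_2\le t^2J_2$ with $g(L_1,L_2)=t^4J_e$. On undivided edges put $L_e=t^4J_e$.

By Lemma 4.1(iii), the left-hand side of (16) equals the corresponding connection probability in $(G^*,L)$. Theorem 1.2 bounds this by the sum in (2) for our peeling, computed with the couplings $L$.

The term for $X_{i+1}$, where $i<N$, is computed in $G^*\setminus(X_1\cup\dots\cup X_i)$. This graph is $\Gamma_i^*$ with the later subdivisions added. Their new vertices are not in $X_{i+1}$, so undoing them does not change the term. What remains is $\Gamma_i^*$ with each coupling at most $t^2$ times the one used in the exploration. Hence the term is at most $m_{t^2}^{\Gamma_i^*}(\rho,X_{i+1})^2$. The final block in case (c) contributes $1$. $\square$

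PROOF OF (5) AND (6). Sample a double current on $G$ with couplings $t^4J$, independently of the exploration. If it connects $\rho$ to $W$, select a point $w\in W$ in the cluster of $\rho$ by a fixed rule. By independence and Lemma 6.2, this point lies outside $A$ with conditional probability at least $1/2$. Thus

$$\tfrac12\,U_{t^4}(\rho,W)\le\mathbf E\,U_{t^4}(\rho,W\setminus A).$$

Now use (16), and apply Theorem 1.4 in $\Gamma_i^*$ conditionally on the first $i$ steps. By (14),

$$\mathbf E\,U_{t^4}(\rho,W\setminus A)\le\mathbf P(\text{case (c)})+(1-t)^{-4}\,\mathbf E\sum_{i<N}c_i(p_i)^2\le2(1-t)^{-4}\operatorname{Cap}(\rho,W).$$

This is (5). Combining it with (4) gives $H_{t^6}\le4(1-t)^{-8}\operatorname{Cap}$. Take $t=(1-\delta)^{1/6}$, for which $1-t\ge\delta/6$. Together with (3), this proves (6). $\square$

## 7. The cluster inequality: Proof of Theorem 1.4

We first bound the magnetization by the probability that a free random cluster hits the given set. This lets us exchange the roles of $\rho$ and $p$.

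**LEMMA 7.1.** *For every vertex set $X$ and $0<t<1$,*

$$\phi_J(\rho\leftrightarrow X)\ge(1-t)\,m_t(\rho,X).$$

PROOF. We may assume that $X\neq\emptyset$ and $\rho\notin X$. Write $m=m_t(\rho,X)$ and $\pi(r)=\phi_{rJ}(\rho\leftrightarrow X)$ for $t\le r\le1$.

By the remarks following (R4), $\phi_{(r+\varepsilon)J}$ dominates the union of a sample of $\phi_{rJ}$ and an independent percolation with parameters $\tanh(\varepsilon J_e)$. Letting $\varepsilon\downarrow0$,

$$\pi'(r)\ge\sum_eJ_e\,\phi_{rJ}\big(e\text{ is closed and pivotal for }\rho\leftrightarrow X\big).$$

Let $S$ be the set of vertices not connected to $X$. An edge is closed and pivotal exactly when $\rho\in S$ and the edge joins the cluster of $\rho$ to $V\setminus S$. Given $S$, the configuration inside $S$ is the random-cluster model of $G[S]$. Therefore

$$\pi'(r)\ge\phi_{rJ}\Big[\mathbf 1_{\{\rho\in S\}}\sum_{x\in S,\ y\notin S}J_{xy}\langle\sigma_\rho\sigma_x\rangle_r^{G[S]}\Big].$$

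For any $S\ni\rho$ disjoint from $X$, monotonicity and the second inequality in (9) give

$$m\le m_t(\rho,V\setminus S)\le t\sum_{x\in S,\ y\notin S}J_{xy}\langle\sigma_\rho\sigma_x\rangle_t^{G[S]} .$$

Since $r\ge t$, it follows that $\pi'(r)\ge(1-\pi(r))\,m/t$. Integrate from $t$ to $1$, and use $1-e^{-z}\ge z/(1+z)$ and $m\le1$:

$$\pi(1)\ge1-e^{-(1-t)m/t}\ge\frac{(1-t)m}{t+(1-t)m}\ge(1-t)m.\qquad\square$$

**LEMMA 7.2.** *Let $\mathscr K$ be the cluster of $\rho$ under $\phi_{tJ}$. Then for every vertex $p$,*

$$(1-t)\,\mathbf E\,m(p,\mathscr K)\le\langle\sigma_\rho\sigma_p\rangle ,$$

*where $m$ and the correlation are computed with the full couplings $J$.*

PROOF. Use (R4) with blue couplings $tJ$ and red couplings $(1-t)J$. Let $B$ be the blue cluster of $\rho$, and condition on all blue edges with an endpoint in $B$. By (R2), the other edges form a random-cluster model in which $B$ is contracted to one vertex. That vertex is joined to $G\setminus B$ by red edges only, while the couplings within $G\setminus B$ add up to $J$.

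Put $h_x=\sum_{y\in B}J_{xy}$ for $x\notin B$. If $p\notin B$, then by (R1) the conditional probability of $\{\rho\leftrightarrow p\}$ is $M_p((1-t)h)$, computed in $G\setminus B$. By (9), this is at least

$$(1-t)M_p(h)=(1-t)\,m(p,B).$$

If $p\in B$, the conditional probability is $1$ and the same lower bound holds. Hence $\langle\sigma_\rho\sigma_p\rangle\ge(1-t)\,\mathbf E\,m(p,B)$. Finally, $B$ stochastically dominates $\mathscr K$, and $m(p,\cdot)$ is nondecreasing. $\square$

PROOF OF THEOREM 1.4. Take $\mathscr K$ as in Lemma 7.2, independent of $C_p$. Lemma 7.1, applied with couplings $tJ$, gives

$$(1-t)\,m_{t^2}(\rho,C_p)\le\mathbf E_{\mathscr K}\,\mathbf 1_{\{\mathscr K\cap C_p\ne\emptyset\}} .$$

Take the $L^2$ norm with respect to $C_p$. Minkowski's inequality, Lemma 4.2 and Lemma 7.2, in that order, yield

$$(1-t)\,\big\|m_{t^2}(\rho,C_p)\big\|_2\le\mathbf E_{\mathscr K}\Big[\mathbf P(C_p\cap\mathscr K\neq\emptyset\mid\mathscr K)^{1/2}\Big]\le\mathbf E\,m(p,\mathscr K)\le\frac{\langle\sigma_\rho\sigma_p\rangle}{1-t}.$$

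Squaring gives (7). $\square$

## 8. A comparison of reconstruction rules and criteria

*From a vote to a guess.* Let $b$ be the weights of Section 6, and let $\xi$ be an independent uniform variable on $[-1,1]$. Guess the sign of $S_b+\xi$. The conditional mean of this guess is the truncation $\bar S$ of $S_b$ to $[-1,1]$, and

$$\langle(\sigma_\rho-\bar S)^2\rangle\le\langle(\sigma_\rho-S_b)^2\rangle=1-\operatorname{Cap}.$$

Hence $\langle\sigma_\rho\bar S\rangle\ge\operatorname{Cap}/2$, and the guess is correct with probability at least $1/2+\operatorname{Cap}/4$. The weights are found from the pair correlations by a convex quadratic program.

*Noisy observations.* Suppose that each observed spin is independently reversed with a fixed probability $\eta<1/2$. This multiplies $\langle\sigma_\rho S_b\rangle$ by $1-2\eta$. It does not increase $\langle S_b^2\rangle$, because the weights and correlations are nonnegative. The squared correlation of the vote with the root therefore remains at least $(1-2\eta)^2\operatorname{Cap}$. So on every graph covered by Theorem 1.1, the threshold for noisy reconstruction is also $\beta_r$. For robust reconstruction on trees, see Janson and Mossel [17].

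*The Gaussian field.* Consider the centered Gaussian field with the same covariance as the free state. Its tail is trivial exactly when, for each $x$, the projection of the variable at $x$ onto the closed span of the variables at distance at least $n$ from $\rho$ tends to $0$. For large $n$, the squared norm of this projection lies between $\operatorname{Cap}(x,W_n)$ and $F(x,W_n)$. Thus, for $\beta\ne\beta_r$, the free state is extremal if and only if this Gaussian field has a trivial tail.

*Why blocks are needed.* One cannot replace $H$ in (6) by the simpler quantity $\min_\Pi\sum_{v\in\Pi}\langle\sigma_\rho\sigma_v\rangle^2$, where $\Pi$ ranges over separating sets. Let $W$ consist of $n$ vertices, each joined to $\rho$ with coupling $n^{-3/2}$ and to another vertex $z$ with coupling $1$. For fixed $\beta$, the series and parallel laws show that $\langle\sigma_\rho\sigma_z\rangle$ has order $n^{-1/2}$. Also $\langle\sigma_\rho\sigma_w\rangle\ge\langle\sigma_\rho\sigma_z\rangle\tanh\beta$ for $w\in W$. Every separating set contains $\rho$ or all of $W$, so the simpler sum stays bounded away from $0$. On the other hand, for every $\beta$,

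$$\operatorname{Cap}_\beta(\rho,W)\le m_\beta(\rho,W)^2\le\beta^2/n .$$

## 9. Concluding remarks and unsolved problems

*The critical temperature.* Our argument gives no criterion at $\beta=\beta_r$, where either behavior can occur on trees [21]. Is there an absolute constant $C$ such that $F_\beta\le C\operatorname{Cap}_\beta$ on every finite zero-field ferromagnet? This would settle the critical case. The change of temperature cannot be removed from Theorem 1.4 itself. On a path of length $n$ from $\rho$ to $p$ with a fixed coupling, the ratio $\mathbf E[m_\beta(\rho,C_p)^2]/\langle\sigma_\rho\sigma_p\rangle_\beta^2$ grows linearly in $n$.

*The intermediate phase.* It was asked in [9] which graphs have an interval of temperatures with several Gibbs states and an extremal free state. By Lemma 4.1(ii), $m(\rho,W_n)^2$ is the connection probability for the double current with wired boundary. So the uniqueness threshold is the threshold at which these wired connection probabilities stop tending to $0$. By Theorem 1.1, the interval exists exactly when the free threshold is strictly larger than the wired one. We do not give a geometric description of such graphs.

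*The dependence on $\delta$.* We have not tried to optimize the exponent $8$ in (6). Any improvement would sharpen the comparison between linear and optimal reconstruction near the threshold.
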